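\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{\bf The Price of Nesting in Sequential Least-Squares Estimation from Row Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential least-squares method SLSE-FRS of Chen, Xie and Yang solves subproblems of sizes $m_1<\dots<m_K$, each made of rows of the next. We ask how close the prediction risks of nested subproblems can come to those of the best row subsets of the same sizes. The rows may be chosen with full knowledge of the $N\times d$ design and unlimited computation. Guarantees are worst case over designs, with $d\ge3$ and $N$ unrestricted. Put $k_i=m_i-d+1$. If $m_K-m_1\le d-2$, factors $\rho_1,\dots,\rho_K\ge1$ can be guaranteed if and only if $\rho_i\rho_j\ge k_j/k_i$ for all $i<j$. For arbitrary sizes, we determine the attainable factors to within $10/3$. When the sizes double, the best common factor is $\sqrt{m_1/k_1}+O(1)$, which is $\sqrt d+O(1)$ for $m_1=d$. From that starting size, doubling is a threshold: for any fixed expansion ratio $q>2$, the factor tends to $(q-1)/(q-2)$ as $d\to\infty$. For the default schedule of SLSE-FRS, which doubles from $m_1=8d$, it lies between $1.04$ and $1.61$ when $d\ge15$.

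\medskip
\noindent{\bf Keywords:} least-squares estimation, nested subproblems, subset selection, optimal design, lower bounds

\noindent{\bf MSC codes:} 62K05, 65F20, 68W25
\end{abstract}

\section{Introduction}

Consider the linear model
\[
Y=X\beta+\zeta ,
\]
where $X\in\mathbb R^{N\times d}$ has rank $d$ and the noise has mean zero and covariance $\sigma^2I_N$. The ordinary least-squares (OLS) estimator $\hat\beta$ has prediction risk $\mathbb E\|X(\hat\beta-\beta)\|^2=\sigma^2d$. The \textit{Sketch-and-Solve} method replaces the data by $m\ll N$ sketched rows and loses precision in doing so \cite{PW}. For the subsampled randomized Hadamard transform (SRHT), the risk grows asymptotically by the factor $(N-d)/(m-d)$ \cite{DL}.

Chen, Xie and Yang \cite{CXY} build their method SLSE-FRS on this relation between size and precision. Its first stage works through least-squares (LS) subproblems of sizes $m_1<\dots<m_K$ and solves each to about the precision of its exact solution. Its second stage iterates on the full data. As in \cite{WOX}, the subproblems are \emph{nested}: each is obtained by extracting rows from the next. The default expansion ratio $m_{i+1}/m_i$ is $2$. The authors stress that both the sketching operator and the sizes can be changed, and they leave the choice of sizes for further study.

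This paper asks how far the precisions of the subproblems can be improved by choosing their rows well. The SRHT rate can always be matched: greedy removal gives one ordering of the rows whose prefix of length $m$ is within $(N-d+1)/(m-d+1)$ of OLS, for every $m\ge d$ \cite{AB,dHM}. On a given design, however, the best $m$ rows can be far better than this. If only $d$ rows are nonzero, they already attain the OLS risk. The natural target for the $i$-th subproblem is therefore the best subset of $m_i$ rows. These subsets need not be nested, which raises three questions.

The first is how much precision nesting must give up. The second is how a loss at one size can be traded against a loss at another. The third is whether the expansion ratio affects the answer.

\subsection{Contributions}

Let $k_i=m_i-d+1$, and let $\rho_i\ge1$ be the factor by which the risk of the $i$-th subproblem may exceed that of the best $m_i$ rows. We require the factors to hold for every design with $d\ge3$ columns and any number $N\ge m_K$ of rows.

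First, we prove a lower bound for every rule that selects nested rows from $X$. For all $i<j$, it is necessary that
\[
\rho_j\big(\rho_ik_i+(m_j-m_i-d+2)_+\big)\ge k_j .
\]

Second, we show that this condition is also sufficient when $m_K-m_1\le d-2$. For arbitrary sizes, it is sufficient after the factors are multiplied by $10/3$. The construction starts from optimal subsets, so this is an existence result, with no claim on running time.

Third, we determine the role of the expansion ratio. For every schedule that contains $2m_1$, the best common factor is $\sqrt{m_1/k_1}$ up to an additive error of $3$. Thus doubling costs essentially as much as requiring all sizes at once. From $m_1=d$, the factor has order $\sqrt d$ for every fixed ratio $q\in(1,2]$, and it tends to $(q-1)/(q-2)$ for $q>2$. Large losses occur only when $m_1$ is close to $d$. For the choice $m_1=8d$, $q=2$ in the experiments of \cite{CXY}, we show that abandoning nesting can improve on the best nested choice by a factor of at most $1.61$.

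Finally, our sharp examples use a very large $N$. With $N=O(d^5)$ and $m_1=d$, we still obtain a factor $\Omega(\sqrt d)$ for $1<q<2$, and the weaker factor $\Omega(d^{1/3})$ for $q=2$.

\subsection{Additional related work}

The sequential scheme of \cite{CXY} is combined with conjugate gradients in \cite{CXYZ}. Limits for a single sketch drawn independently of the data are given in \cite{DL,EW,PW}. These works compare a sketch with the full data, and not with the best subset of its size.

The closest earlier results on nested rows are the greedy removal bound of de Hoog and Mattheij \cite{dHM} and Avron and Boutsidis \cite{AB}, and its randomized counterpart, reverse iterative volume sampling \cite{DW}. Nested volume sampling is studied further in \cite{RBS}. Greedy removal is the main tool in our upper bounds.

For a single size, our selection problem is a form of A-optimal design. Approximation algorithms appear in \cite{MSTX,NST,WYS}. In particular, Nikolov, Singh and Tantipongpipat \cite{NST} obtain the factor $m/(m-d+1)$ when repetitions are allowed, with a matching integrality gap. Our examples use an effect familiar from such gaps: one direction dominates the risk, but $d-1$ rows are spent on the others. An integrality gap compares subsets with a convex relaxation and gives no lower bound for nesting. We know of no earlier lower bound that grows with $d$ and applies to all nested selections.

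Comparing one nested sequence with the optimum at each size is the subject of incremental optimization \cite{BDGH,LNRW,MP}. Constant factors are obtained there by concatenating optimal solutions of geometrically growing sizes. We borrow this device, in the form used by Bernstein, Disser, Gro\ss{} and Himburg \cite{BDGH}. Their hypotheses fail for least squares, since fewer than $d$ rows have infinite risk.

\subsection{Organization}

Section~\ref{sec:frame} defines the problem, and Section~\ref{sec:alg} constructs a nested selection. Section~\ref{sec:main} states the main results. Section~\ref{sec:hard} describes the designs behind the lower bounds, and Section~\ref{sec:end} concludes. The proofs are in the appendix.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $e_l$ for a coordinate vector, $\one$ for the all-ones vector, and $t_+=\max\{t,0\}$. For a set $J$ of rows, $X_J$ is the corresponding submatrix and $M_J=X_J^\top X_J$. Equal rows with different indices count as different elements. We call $J$ nonsingular if $M_J$ is. Throughout, $d\ge3$, $H=X^\top X$, $k(m)=m-d+1$ and $k_i=k(m_i)$.

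\section{The nested selection framework}\label{sec:frame}

For a nonsingular set $J$, the LS estimator $\tilde\beta_J=M_J^{-1}X_J^\top Y_J$ satisfies
\[
\mathbb E\|X(\tilde\beta_J-\beta)\|^2=\sigma^2\R(J),\qquad \R(J):=\tr(HM_J^{-1}).
\]
Thus $\R(J)/d$ is the relative prediction efficiency used in \cite{CXY,DL}. We set $\R(J)=\infty$ for singular $J$. Adding rows never increases $\R$. The best value at size $m$ is
\[
\R^*(m)=\min_{|J|=m}\R(J),\qquad d\le m\le N,
\]
and a set attaining it is called optimal.

\begin{definition}
A \emph{schedule} is a sequence of integers $d\le m_1<\dots<m_K$ with $K\ge2$. A \emph{profile} $(\rho_1,\dots,\rho_K)\in[1,\infty)^K$ is \emph{attainable} if, for every $N\ge m_K$ and every $X\in\mathbb R^{N\times d}$ of rank $d$, there are sets $J_1\subset\dots\subset J_K$ with
\[
|J_i|=m_i,\qquad \R(J_i)\le\rho_i\R^*(m_i),\qquad i=1,\dots,K.
\]
The \emph{price of nesting} $\Pi$ of the schedule is the infimum of those $\rho$ for which $(\rho,\dots,\rho)$ is attainable.
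\end{definition}

The sets may depend on $X$ in any way, but not on $Y$. The use of exact, unweighted LS solutions is not a restriction. Under Gaussian noise, $\tilde\beta_J$ is minimax over $\beta\in\mathbb R^d$ among estimators based on $X$ and $Y_J$ \cite[Chapter 5]{LC}, so no reweighting or inner solver has a smaller worst-case risk.

SLSE-FRS extracts its rows after multiplying the data by an orthogonal matrix $Q$. This preserves the model and the loss. Our upper bounds therefore hold for the rows of $QX$, whatever $Q$ is, and our lower bounds hold for every fixed $Q$. We do not claim the lower bounds for a random $Q$ drawn independently of $X$.

\section{A nested selection}\label{sec:alg}

We start from the known greedy removal bound. A proof is included in Appendix~\ref{app:order}.

\begin{lemma}[\cite{AB,dHM}]\label{lem:greedy}
Every nonsingular set $T$ has an ordering, called a removal order, whose first $m$ rows $T_m$ satisfy
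\[
k(m)\,\R(T_m)\le k(|T|)\,\R(T),\qquad d\le m\le|T|.
\]
In particular, $k(m)\R^*(m)$ is nondecreasing in $m$.
\end{lemma}

A removal order extends an optimal set to smaller sizes. The next lemma also extends it to larger sizes.

\begin{lemma}\label{lem:order}
For every $n_0$ with $d\le n_0\le N$, there is an ordering of all rows whose prefixes $T_m$ satisfy
\begin{align}
k(m)\R(T_m)&\le k(n_0)\R^*(n_0) &&\text{for } d\le m\le n_0,\label{eq:o1}\\
\R(T_m)&\le\R^*(n_0) &&\text{for } m\ge n_0,\label{eq:o2}\\
\R(T_m)&\le\frac{3k(m)}{m-2d+2}\,\R^*(m) &&\text{for } m\ge\max\{n_0,2d-1\}.\label{eq:o3}
\end{align}
\end{lemma}

It remains to choose $n_0$. Given a profile, call an index $j\ge2$ \emph{far} if $\rho_j(m_j-2d+2)\ge3k_j$. Call every other index, including $1$, \emph{near}. Far sizes above $n_0$ are covered by \eqref{eq:o3}. Algorithm~\ref{alg} takes the smallest size in the schedule whose optimal risk meets the targets of all near indices.

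\begin{algorithm}[ht]
\caption{Nested selection for a prescribed profile}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $X$, a schedule $(m_i)$, a profile $(\rho_i)$
\STATE $j^*\leftarrow$ a near index minimizing $\rho_j\R^*(m_j)$
\STATE $p\leftarrow$ the smallest index with $\R^*(m_p)\le\rho_{j^*}\R^*(m_{j^*})$
\STATE Order the rows by Lemma~\ref{lem:order} with $n_0=m_p$
\STATE Return the prefixes of lengths $m_1,\dots,m_K$
\end{algorithmic}
\end{algorithm}

\section{The price of nesting}\label{sec:main}

For $i<j$, put
\[
\Delta_{ij}=(m_j-m_i-d+2)_+ .
\]
Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Every attainable profile satisfies
\begin{equation}\label{eq:nec}
\rho_j\,(\rho_ik_i+\Delta_{ij})\ge k_j\qquad\text{for all } i<j.
\end{equation}
\end{theorem}

Algorithm~\ref{alg} gives a converse.

\begin{theorem}\label{thm:upper}
A profile is attainable if
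\begin{equation}\label{eq:suf}
\rho_j\max\Big\{\rho_ik_i,\ \frac{m_j-2d+2}{3}\Big\}\ge k_j\qquad\text{for all } i<j.
\end{equation}
In particular, if a profile $(\rho_i)$ satisfies \eqref{eq:nec}, then $(\tfrac{10}{3}\rho_i)$ is attainable.
\end{theorem}

Up to a constant factor, all conflicts therefore come from pairs of sizes. When every $\Delta_{ij}$ vanishes, \eqref{eq:nec} implies \eqref{eq:suf}, and the two theorems give an exact answer.

\begin{corollary}\label{cor:exact}
Let $m_K-m_1\le d-2$. A profile is attainable if and only if $\rho_i\rho_j\ge k_j/k_i$ for all $i<j$. Consequently,
\[
\Pi=\sqrt{\frac{m_K-d+1}{m_1-d+1}}.
\]
\end{corollary}

For example, the price of the two sizes $d$ and $d+1$ is exactly $\sqrt2$. A rule that guarantees the factor $C$ at size $2d-2$ cannot guarantee less than $(d-1)/(Ck(m))$ at a smaller size $m$. This applies to forward greedy selection, backward greedy removal, and any other rule that outputs one ordering.

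Next we turn to schedules that grow geometrically.

\begin{theorem}\label{thm:double}
\textup{(a)} Every schedule satisfies $\Pi\le\sqrt{m_1/k_1}+3$. If the schedule contains $2m_1$, then also $\Pi\ge\sqrt{m_1/k_1}-1$.

\textup{(b)} Fix $q>1$ and $K\ge2$, let $m_i=\lfloor q^{i-1}d\rfloor$, and let $d\to\infty$. Then
\[
\Pi=\begin{cases}\sqrt{(q_*-1)d}+O(1), & q\le2,\\[4pt] \dfrac{q-1}{q-2}+o(1), & q>2,\end{cases}
\]
where, in the first case, $q_*$ is the largest of $q,\dots,q^{K-1}$ that does not exceed $2$.
\end{theorem}

The threshold has a simple explanation. The first $d$ rows may be of little use at the next size. It can then take $d-1$ further rows to prepare for better measurements, and only the rows beyond about $2d$ provide them.

Part (a) leaves an additive error, which matters when $m_1$ is well above $d$. For the default schedule of \cite{CXY}, we narrow the range as follows.

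\begin{theorem}\label{thm:eight}
Let $m_1=8d$ and $m_{i+1}=2m_i$, with any $K\ge2$. Then $\Pi\le169/105<1.61$. If $d\ge15$, then $\Pi\ge1.04$.
\end{theorem}

\section{Hard designs}\label{sec:hard}

\subsection{The sharp construction}\label{sec:sharp}

Fix sizes $d\le m<m'$, and put $k=k(m)$, $k'=k(m')$ and $\Delta=(k'-m+1)_+$. Fix a real number $P$ with $k<P\le m-1$, and let
\[
h=\lceil P\rceil,\qquad s=m-h .
\]
Then $k+1\le h\le m-1$, so $1\le s\le d-2$. Choose vectors in $\mathbb R^{d-1}$ with the following properties. Lemma~\ref{lem:generic} shows that they exist.
\begin{itemize}
\item[(G1)] Any $d-1$ members of $\mathcal Z=\{e_1,\dots,e_{d-1},\one,a_1,\dots,a_s\}$ are linearly independent.
\item[(G2)] The vector $a$ lies in $\spn(a_1,\dots,a_s)$. It does not lie in $\spn Z$ for any $Z\subset\mathcal Z$ with $|Z|\le d-2$ that omits some $a_l$.
\item[(G3)] The vectors $u_1,\dots,u_h$ sum to zero and, together with $a_1,\dots,a_s$, span $\mathbb R^{d-1}$.
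\end{itemize}
The design is given in Table~\ref{tab}, where $L$ and $n$ are large parameters.

\begin{table}[ht]
\centering
\caption{The rows of the hard design, in $\mathbb R\times\mathbb R^{d-1}$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Type & Row & Number\\
\midrule
A-row & $\sqrt{P/h}\,(1,\ a+u_l/L)$ & $l=1,\dots,h$\\
A-key & $(0,\ La_l)$ & $l=1,\dots,s$\\
B-row & $(1,\ L^2\one)$ & $k'$ copies\\
B-key & $(0,\ L^3e_l)$ & $l=1,\dots,d-1$\\
Filler & $(1/L,\ 0)$ & $n$ copies\\
\bottomrule
\end{tabular}
\end{table}

The many fillers make the first coordinate of $\beta$ dominate the prediction risk, although each carries almost no information. The A-rows and B-rows measure that coordinate together with a nuisance term, and the keys measure the nuisance. The A-rows need fewer keys and are the better choice at size $m$. The B-rows are the better choice at size $m'$ if $P<k'$. The powers of $L$ prevent A-keys from replacing B-keys. Property (G2) prevents B-keys from replacing A-keys, unless so many are taken that at most $k$ places remain.

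\begin{theorem}\label{thm:design}
For every $\epsilon\in(0,1)$ there is an $L$ such that, for all sufficiently large $n$, the design in Table~\ref{tab} has the following property. Whenever $J\subset J'$, $|J|=m$ and $|J'|=m'$,
\[
\frac{\R(J)}{\R^*(m)}\ge(1-\epsilon)\frac Pk
\qquad\text{or}\qquad
\frac{\R(J')}{\R^*(m')}\ge(1-\epsilon)\frac{k'}{P+\Delta}.
\]
\end{theorem}

\begin{remark}
Randomizing the selection does not remove the loss. If both right-hand sides are at least $\rho$, the two ratios always sum to at least $1+\rho$. One of them therefore has expectation at least $(1+\rho)/2$.
\end{remark}

\begin{remark}
The results of Section~\ref{sec:main} also hold for the classical A-optimality criterion $\tr M_J^{-1}$. The upper-bound proofs use only that $H$ is a fixed positive definite matrix. The lower bounds transfer by replacing $X$ with $XH^{-1/2}$.
\end{remark}

\subsection{A design with polynomially many rows}\label{sec:poly}

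Let $d\ge4$. Split the $d$ coordinates into two groups whose sizes differ by at most one, and choose a center in each. For each of the other $d-2$ coordinates $l$, put $z_l=e_l-e_{l'}$, where $l'$ is the center of its group. Let $r$ be the sum of the $z_l$ in the first group minus their sum in the second, and let $c=\one/d$. The design consists of
\begin{itemize}
\item the $d$ A-rows $d^{-1/4}e_l$ and the $d-2$ keys $d\,z_l$;
\item $d$ copies of the B-row $c+r$ and $d^5$ copies of the filler $d^{-1/2}c$.
\end{itemize}

\begin{theorem}\label{thm:poly}
Fix $q\in(1,2]$, put $m=\lfloor qd\rfloor$, and let $d\to\infty$. In this design, which has $N=d^5+3d-2$ rows, all sets $J\subset J'$ of sizes $d$ and $m$ satisfy
\[
\max\Big\{\frac{\R(J)}{\R^*(d)},\frac{\R(J')}{\R^*(m)}\Big\}=
\begin{cases}\Omega(\sqrt d), & q<2,\\ \Omega(d^{1/3}), & q=2,\end{cases}
\]
with constants depending only on $q$.
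\end{theorem}

\section{Conclusions}\label{sec:end}

In the worst case over designs, the precision that nested row subsets can guarantee is governed by one inequality for each pair of sizes. This description is exact when the sizes differ by at most $d-2$, and it holds within a factor $10/3$ in general. The price of nesting is bounded if $m_1$ exceeds $d$ by a fixed fraction. For geometric schedules starting at $d$, it is bounded exactly when the fixed expansion ratio exceeds $2$.

Two gaps remain. We have not determined the exact price of doubling from $m_1=8d$. We also do not know whether doubling from $m_1=d$ costs order $\sqrt d$ when $N$ is polynomial in $d$; Theorem~\ref{thm:poly} gives only $d^{1/3}$.

\begin{thebibliography}{99}\small
\bibitem{AB} H. Avron and C. Boutsidis. Faster subset selection for matrices and applications. \emph{SIAM J. Matrix Anal. Appl.}, 34, 2013.
\bibitem{BDGH} A. Bernstein, Y. Disser, M. Gro\ss{} and S. Himburg. General bounds for incremental maximization. \emph{Math. Program.}, 191, 2022.
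\bibitem{CXY} G.-Y. Chen, D.-Y. Xie and X. Yang. Sequential least-squares estimators with fast randomized sketching for linear statistical models. arXiv:2509.06856, 2025.
\bibitem{CXYZ} G.-Y. Chen, D.-Y. Xie, X. Yang and Z.-H. Zheng. Sequential preconditioned conjugate gradient method for linear statistical models. arXiv:2607.25272, 2026.
\bibitem{dHM} F. R. de Hoog and R. M. M. Mattheij. Subset selection for matrices. \emph{Linear Algebra Appl.}, 422, 2007.
\bibitem{DW} M. Derezi\'nski and M. K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem{DL} E. Dobriban and S. Liu. Asymptotics for sketching in least squares regression. \emph{NeurIPS}, 2019.
\bibitem{EW} E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
\bibitem{LC} E. L. Lehmann and G. Casella. \emph{Theory of Point Estimation}. Second edition, Springer, 1998.
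\bibitem{LNRW} G. Lin, C. Nagarajan, R. Rajaraman and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. \emph{SIAM J. Comput.}, 39, 2010.
\bibitem{MSTX} V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. \emph{COLT}, 2019.
\bibitem{MP} R. R. Mettu and C. G. Plaxton. The online median problem. \emph{SIAM J. Comput.}, 32, 2003.
\bibitem{NST} A. Nikolov, M. Singh and U. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. \emph{SODA}, 2019.
\bibitem{PW} M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{RBS} K. Rhee, H. Byun and J. Seo. Contact geometry and covariance deficits in volume-sampled least squares. arXiv:2608.26877, 2026.
\bibitem{WOX} R. Wang, Y. Ouyang and W. Xu. Iterative double sketching for faster least-squares optimization. \emph{ICML}, 2022.
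\bibitem{WYS} Y. Wang, A. W. Yu and A. Singh. On computationally tractable selection of experiments in measurement-constrained regression models. \emph{J. Mach. Learn. Res.}, 18, 2017.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Notations}

Rows are written as column vectors. Put $f(T)=1/\R(T)$, with $f(T)=0$ for singular $T$. For a fixed nonzero vector $c$, define
\begin{equation}\label{eq:pi}
\pi(T)=\min_{c^\top v\ne0}\frac{\|X_Tv\|^2}{(c^\top v)^2}.
\end{equation}
For nonsingular $T$, we use the standard identities
\begin{equation}\label{eq:dual}
c^\top M_T^{-1}c=\frac1{\pi(T)},\qquad
x^\top M_T^{-1}x=\min\{\|\lambda\|^2: X_T^\top\lambda=x\}.
\end{equation}
If $H=H_0+\omega cc^\top$ with $H_0\succeq0$ and $\omega>0$, they give
\begin{equation}\label{eq:split}
\R(T)=\frac{\omega}{\pi(T)}+\tr(H_0M_T^{-1})\ge\frac{\omega}{\pi(T)}.
\end{equation}

\subsection{Proofs of Lemmas \ref{lem:greedy} and \ref{lem:order}}\label{app:order}

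We first give the removal argument of \cite{AB,dHM} in a form that keeps a prescribed subset. The general form is used for Theorem~\ref{thm:eight}.

\begin{lemma}\label{lem:remove}
Let $J\subset T$, where $T$ is nonsingular and $n=|T\setminus J|>d$. Some row $x\in T\setminus J$ satisfies
\[
\R(T\setminus\{x\})\le\R(T)\Big(1+\frac{1-f(J)/f(T)}{n-d}\Big).
\]
\end{lemma}

\begin{proof}
Let $M=M_T$, $\ell_x=x^\top M^{-1}x\le1$ and $w_x=x^\top M^{-1}HM^{-1}x\ge0$. If $\ell_x<1$, the Sherman--Morrison formula gives
\[
\R(T\setminus\{x\})=\R(T)+\frac{w_x}{1-\ell_x}.
\]
Since $\sum_{x\in T}\ell_x=d$, we have
\[
\sum_{x\in T\setminus J}(1-\ell_x)\ge n-d,\qquad
\sum_{x\in T\setminus J}w_x=\R(T)-\tr(HM^{-1}M_JM^{-1}).
\]
The last trace is at least $\R(T)^2f(J)$. This is clear for singular $J$. Otherwise it is the Cauchy--Schwarz inequality for the matrices $M_J^{1/2}M^{-1}H^{1/2}$ and $M_J^{-1/2}H^{1/2}$, whose Frobenius inner product is $\R(T)$. Among the rows of $T\setminus J$ with $\ell_x<1$, the smallest ratio $w_x/(1-\ell_x)$ is at most the ratio of the sums. This proves the claim.
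\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:greedy}]
With $J=\emptyset$, Lemma~\ref{lem:remove} passes from $n$ rows to $n-1$ rows and multiplies $\R$ by at most $k(n)/k(n-1)$. Repeat until $d$ rows remain. List these first, followed by the removed rows in reverse order. The last assertion follows by taking $T$ optimal.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:order}]
Put $t_0=n_0$, and define
\[
n_{l+1}=t_l+d-1,\qquad t_{l+1}=t_l+n_{l+1},
\]
stopping once $t_l>N$. Append enough zero rows to $X$ that all sizes $n_l$ are available. This does not change $\R^*(m)$ for $m\le N$. Concatenate optimal sets of sizes $n_0,n_1,\dots$, each in a removal order. Then delete repetitions and the appended rows, and place any unlisted rows at the end. The prefix $T_m$ of this ordering contains every original row among the first $m$ entries of the concatenation. Hence \eqref{eq:o1} and \eqref{eq:o2} hold.

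For \eqref{eq:o3}, choose $l$ with $t_l\le m<t_{l+1}$. The first $m$ entries include an optimal set of size $n_l\le m$. By Lemma~\ref{lem:greedy},
\begin{equation}\label{eq:a}
k(n_l)\,\R(T_m)\le k(n_l)\R^*(n_l)\le k(m)\R^*(m).
\end{equation}
We also have
\begin{equation}\label{eq:b}
(k(m)-t_l)\,\R(T_m)\le k(m)\R^*(m).
\end{equation}
This is trivial if $k(m)\le t_l$. Otherwise $m-t_l\ge d$ and $m>n_{l+1}$. The first $m$ entries include $m-t_l$ entries of the next optimal set, and $k(m-t_l)=k(m)-t_l$. Lemma~\ref{lem:greedy} then bounds the left side by $k(n_{l+1})\R^*(n_{l+1})\le k(m)\R^*(m)$.

Finally, $t_l\le2k(n_l)+d-1$, with equality for $l\ge1$. Thus
\[
2k(n_l)+k(m)-t_l\ge m-2d+2 .
\]
Adding twice \eqref{eq:a} to \eqref{eq:b} proves \eqref{eq:o3}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:design} and \ref{thm:lower}}

\begin{lemma}\label{lem:generic}
Vectors satisfying \textup{(G1)--(G3)} exist.
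\end{lemma}

\begin{proof}
Any $d-1$ of the vectors $e_1,\dots,e_{d-1},\one$ are independent. Choose each $a_l$ outside the finitely many hyperplanes spanned by $d-2$ earlier vectors. This gives (G1).

Let $V=\spn(a_1,\dots,a_s)$. If $|Z|\le d-2$ and $a_l\notin Z$, then $a_l\notin\spn Z$ by (G1). So $V\cap\spn Z$ is a proper subspace of $V$. Finitely many proper subspaces do not cover $V$, which gives (G2).

The codimension of $V$ is $d-1-s\le h-1$, because $s+h=m\ge d$. Choose $u_1,\dots,u_{h-1}$ spanning a complement of $V$, and let $u_h$ be minus their sum.
\end{proof}

Consider the design of Table~\ref{tab}, and take $c=(1,0)$ in \eqref{eq:pi}. In the next two lemmas, asymptotic notation refers to $L\to\infty$ with $d,m,m',P$ and the chosen vectors fixed. It is uniform in $n$ and in the selected set.

\begin{lemma}\label{lem:good}
Let $G$ consist of the A-rows and A-keys, and let $G'$ consist of the B-rows and B-keys. These sets are nonsingular, have sizes $m$ and $m'$, and satisfy
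\[
\pi(G)\ge P-o(1),\qquad \pi(G')\ge k'-o(1).
\]
\end{lemma}

\begin{proof}
The sizes are $h+s=m$ and $k'+d-1=m'$.

Give each A-row the coefficient $1/\sqrt{Ph}$. By (G3), the resulting sum is $(1,a)$. By (G2), the vector $(0,a)$ is a combination of A-keys with coefficients $O(1/L)$. Hence $c=X_G^\top\lambda$ with $\|\lambda\|^2=1/P+o(1)$. The span of $G$ contains $c$ and all $(0,a_l)$, and therefore all $(0,u_l)$. So $G$ is nonsingular by (G3).

The set $G'$ is clearly nonsingular. Coefficients $1/k'$ on the B-rows and $-1/L$ on the B-keys represent $c$, with squared norm $1/k'+o(1)$. Both bounds now follow from \eqref{eq:dual}.
\end{proof}

\begin{lemma}\label{lem:bad}
Let $T$ have at most $m'$ rows, including $n_A$ A-rows and $n_B$ B-rows.
\begin{itemize}
\item[\textup{(i)}] $\pi(T)\le n_A+n_B+o(1)$.
\item[\textup{(ii)}] If $T$ omits a B-key, then $\pi(T)\le n_AP/h+o(1)$.
\item[\textup{(iii)}] If $T$ omits an A-key and $|T|-n_A\le d-2$, then $\pi(T)=o(1)$.
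\end{itemize}
\end{lemma}

\begin{proof}
We evaluate \eqref{eq:pi} at vectors $v=(1,w)$. The fillers in $T$ always contribute at most $m'/L^2$.

For (i), take $w=0$ and use $P\le h$.

For (ii), suppose the $l$-th B-key is omitted, and take $w=-e_l/L^2$. The B-rows and the other B-keys contribute zero. Each A-key contributes $O(L^{-2})$, and each A-row contributes $P/h+o(1)$.

For (iii), let $Z\subset\mathcal Z$ contain the vectors $a_l$ and $e_l$ of the keys in $T$, together with $\one$ if $n_B>0$. Then $|Z|\le d-2$, and $Z$ omits some $a_l$. By (G1) and (G2), the vectors of $Z$ and $a$ are independent. We can therefore solve
\[
a^\top w=-1,\qquad z^\top w=0\ \ (z\in Z\setminus\{\one\}),\qquad \one^\top w=-L^{-2}\ \ (\text{if }\one\in Z).
\]
The coefficient matrix does not depend on $L$, and there are finitely many sets $Z$. So we may take $\|w\|=O(1)$. All keys and B-rows in $T$ contribute zero, and each A-row contributes $(P/h)(u_l^\top w)^2/L^2=o(1)$.
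\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:design}]
Suppose first that $J$ omits an A-key. We claim that $\pi(J)\le k+o(1)$. There are three cases.
\begin{itemize}
\item If $J$ contains all B-keys, it has only $m-(d-1)=k$ other rows. Apply Lemma~\ref{lem:bad}(i).
\item If $J$ omits a B-key and $n_A\le k$, apply (ii).
\item If $n_A\ge k+1$, then $|J|-n_A\le m-k-1=d-2$. Apply (iii).
\end{itemize}

Suppose instead that $J$ contains all $s$ A-keys. Then so does $J'$. If $J'$ omits a B-key, (ii) gives $\pi(J')\le P+o(1)$. If it contains all B-keys, its number of remaining rows is
\[
m'-s-(d-1)=k'-m+h\le P+\Delta ,
\]
and (i) gives $\pi(J')\le P+\Delta+o(1)$.

Combine these bounds with Lemma~\ref{lem:good}. We can fix $L$ so that, for every $n$ and every nested pair,
\[
\pi(G)\ge(1-\tfrac\epsilon2)\frac Pk\,\pi(J)
\qquad\text{or}\qquad
\pi(G')\ge(1-\tfrac\epsilon2)\frac{k'}{P+\Delta}\,\pi(J').
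\]
Now $H=H_0+\omega cc^\top$, where $\omega=n/L^2$ and $H_0\succeq0$ does not depend on $n$. The sets $G$ and $G'$ contain no fillers. By \eqref{eq:split}, as $n\to\infty$,
\[
\R^*(m)\le\frac{\omega}{\pi(G)}+O(1),\qquad \R^*(m')\le\frac{\omega}{\pi(G')}+O(1).
\]
If $J$ is singular, there is nothing to prove. Otherwise $\R(J)\ge\omega/\pi(J)$ and $\R(J')\ge\omega/\pi(J')$. The theorem follows for all sufficiently large $n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Suppose that \eqref{eq:nec} fails for some $i<j$. Take $m=m_i$ and $m'=m_j$, so that $\Delta=\Delta_{ij}$. Choose $P>\rho_ik$ with $\rho_j(P+\Delta)<k'$. Since $\rho_i,\rho_j\ge1$,
\[
k<P<k'-\Delta\le m-1,
\]
and the construction of Section~\ref{sec:sharp} applies. For small $\epsilon$, the two bounds in Theorem~\ref{thm:design} exceed $\rho_i$ and $\rho_j$, respectively. Taking $n\ge m_K$ large gives a design of rank $d$ on which the profile fails.
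\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Write $g_i=\R^*(m_i)$, and let $j^*$, $p$ and $J_1,\dots,J_K$ be given by Algorithm~\ref{alg}. Since $\rho_{j^*}\ge1$, the index $p$ exists and $p\le j^*$.

If $j\ge p$ is near, \eqref{eq:o2} gives $\R(J_j)\le g_p\le\rho_{j^*}g_{j^*}\le\rho_jg_j$. If $j\ge p$ is far, \eqref{eq:o3} gives $\R(J_j)\le\rho_jg_j$.

Let $i<p$. Then $g_i>\rho_{j^*}g_{j^*}$ by the choice of $p$. Since $j^*>i$ is near, \eqref{eq:suf} gives $\rho_i\rho_{j^*}k_i\ge k_{j^*}$. By \eqref{eq:o1} and Lemma~\ref{lem:greedy},
\[
k_i\R(J_i)\le k_pg_p\le k_{j^*}g_{j^*}\le\rho_ik_i\,\rho_{j^*}g_{j^*}<\rho_ik_ig_i .
\]
So the profile is attainable.

For the last assertion, \eqref{eq:nec} implies that each pair satisfies $\rho_i\rho_jk_i\ge k_j/10$ or $\rho_j\Delta_{ij}\ge9k_j/10$. Multiply the profile by $10/3$. In the first case, \eqref{eq:suf} holds because $(10/3)^2>10$. In the second, it holds because $0<\Delta_{ij}\le m_j-2d+2$.
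\end{proof}

\subsection{Proof of Theorem \ref{thm:double}}

\begin{proof}
(a) Let $\rho=\sqrt{m_1/k_1}+3$, so that $\rho(\rho-3)k_1\ge m_1\ge d$. If $k_j\le\rho^2k_1$, the first term in \eqref{eq:suf} suffices for every $i<j$. Otherwise $(\rho-3)k_j\ge\rho d$, and hence
\[
\rho(m_j-2d+2)=\rho(k_j-d+1)\ge3k_j .
\]
Thus $\Pi\le\rho$.

If $m_j=2m_1$, then $k_j=m_1+k_1$ and $\Delta_{1j}=k_1+1\le2k_1$. Theorem~\ref{thm:lower} gives $\Pi(\Pi+2)k_1\ge m_1$. Therefore $(\Pi+1)^2\ge m_1/k_1$.

(b) Here $k_1=1$. Let $q\le2$, and let $j$ satisfy $q^{j-1}=q_*$. Then $\Delta_{1j}\le2$, so Theorem~\ref{thm:lower} gives $\Pi\ge\sqrt{k_j}-1$. The constant profile $\sqrt{k_j}$ satisfies \eqref{eq:suf} for all indices up to $j$. For $l>j$, the ratio $3k_l/(m_l-2d+2)$ is positive and bounded as $d\to\infty$. So \eqref{eq:suf} also holds for these indices when $d$ is large. Hence $\Pi\le\sqrt{k_j}$, and $k_j=(q_*-1)d+O(1)$.

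Let $q>2$. Take $J_1$ optimal. Obtain $J_i$ by adding to $J_{i-1}$ an optimal set of size $m_i-m_{i-1}\ge d$, and pad to size $m_i$ if necessary. By Lemma~\ref{lem:greedy}, for $i\ge2$,
\[
\frac{\R(J_i)}{\R^*(m_i)}\le\frac{k_i}{k_i-m_{i-1}}
\longrightarrow\Big(1-\frac{1}{q-q^{2-i}}\Big)^{-1}\le\frac{q-1}{q-2}.
\]
In particular, $\Pi$ is bounded. Theorem~\ref{thm:lower} gives $\Pi(\Pi+m_2-2d+2)\ge k_2$. Dividing by $d$ yields $\liminf\Pi\ge(q-1)/(q-2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eight}}

\begin{proof}
Theorem~\ref{thm:lower} gives $\Pi^2(7d+1)+\Pi(7d+2)\ge15d+1$. At $\Pi=1.04$, the left side equals $14.8512d+3.1616$. This is smaller than $15d+1$ for $d\ge15$, which proves the lower bound.

For the upper bound, apply $1/(1+t)\ge1-t$ to the conclusion of Lemma~\ref{lem:remove}. This gives
\begin{equation}\label{eq:aug}
f(T\setminus\{x\})-f(J)\ge\frac{n-1-d}{n-d}\,\big(f(T)-f(J)\big).
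\end{equation}
Put $f_i^*=1/\R^*(m_i)$ and $\alpha=7/15$. For $i\ge2$,
\[
\frac{k_{i-1}}{k_i}\ge\frac{m_{i-1}-d}{m_i-d}\ge\alpha .
\]
Take $J_1$ optimal. Given $J_{i-1}$, let $T$ be its union with an optimal set of size $m_i$. Then $T\setminus J_{i-1}$ has at most $m_i$ rows. If it has more than $m_i-m_{i-1}=m_{i-1}$ rows, reduce it to that number by repeated use of \eqref{eq:aug}. Otherwise pad it. The factors in \eqref{eq:aug} telescope to at least $\alpha$, so the resulting set $J_i$ satisfies
\[
f(J_i)\ge(1-\alpha)f(J_{i-1})+\alpha f_i^* .
\]
By Lemma~\ref{lem:greedy}, $f_{i-1}^*\ge\alpha f_i^*$. The ratios $\gamma_i=f(J_i)/f_i^*$ therefore obey $\gamma_1=1$ and $\gamma_i\ge\alpha+\alpha(1-\alpha)\gamma_{i-1}$. By induction,
\[
\gamma_i\ge\frac{\alpha}{1-\alpha+\alpha^2}=\frac{105}{169}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

\begin{proof}
Use $c=\one/d$ in \eqref{eq:pi}. Then \eqref{eq:split} holds with $\omega=d^4$, where $H_0$ comes from the rows other than fillers. Take $d$ large enough that $d<m\le2d$.

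\emph{The optimal risks.} The set of all A-rows has Gram matrix $d^{-1/2}I_d$. Since $\|c+r\|^2=O(d^2)$, we have $\tr H=O(d^3)$. Hence
\begin{equation}\label{eq:p1}
\R^*(d)=O(d^{7/2}).
\end{equation}
Next, let $T$ consist of all keys, the A-rows of the two centers, and $m-d$ B-rows. This set is nonsingular and has size $m$. By \eqref{eq:dual}, $x^\top M_T^{-1}x$ is at most $1$ for each key or B-row, and at most $2$ for each A-row. Writing $c=(c+r)-r$ gives
\[
c^\top M_T^{-1}c\le\frac1{m-d}+\frac{d-2}{d^2}\le\frac2{m-d}.
\]
Therefore
\begin{equation}\label{eq:p2}
\R^*(m)\le\frac{2d^4}{m-d}+4d=O(d^3).
\end{equation}

\emph{The smaller set.} We may assume that $J$ is nonsingular, so its $d$ rows are independent. It then contains at most one B-row and at most one filler. Let $\nu$ be its number of keys. In each group, call a coordinate \emph{linked} if it is the center or its key belongs to $J$. By independence, $J$ contains at most one A-row on the linked coordinates of each group.

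Let $b_1$ and $b_2$ be the numbers of omitted keys in the two groups. Choose $y_1,y_2\in[0,1]$ with $y_1b_1=y_2b_2$, where $y_g=1$ for a group $g$ minimizing $b_g$. The group sizes differ by at most one, so this group has at least $(\nu+1)/2$ linked coordinates. Let $v$ equal $y_1$ and $y_2$ on the linked coordinates of the respective groups, and zero elsewhere. Then every key in $J$ is orthogonal to $v$, and
\[
r^\top v=-y_1b_1+y_2b_2=0,\qquad c^\top v\ge\frac{\nu+1}{2d}.
\]
The A-rows contribute at most $2d^{-1/2}$ to $\|X_Jv\|^2$. The B-row and the filler together contribute at most $2(c^\top v)^2$. Thus $\pi(J)\le2+8d^{3/2}/(\nu+1)^2$. By \eqref{eq:split} and \eqref{eq:p1},
\begin{equation}\label{eq:p3}
\frac{\R(J)}{\R^*(d)}=\Omega\Big(\min\Big\{\sqrt d,\ \frac{(\nu+1)^2}{d}\Big\}\Big).
\end{equation}

\emph{The larger set.} The fillers in $J'$ contribute at most $m/d\le2$ to the quotient in \eqref{eq:pi}. If $J'$ omits the key $d\,z_l$, take $v=\one+te_l$ with
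\[
(c+r)^\top v=1+t(1/d\pm1)=0,
\]
where the sign is that of the $l$-th entry of $r$. Then $|t|\le4/3$ and $c^\top v\ge2/3$. All keys and B-rows in $J'$ are orthogonal to $v$, so $\pi(J')=O(\sqrt d)$.

Suppose that $J'$ contains all keys. It inherits from $J$ at least $d-\nu-1$ rows that are A-rows or fillers. It therefore has at most $m-2d+\nu+3$ B-rows. Taking $v=\one$ gives $\pi(J')\le\sqrt d+2+(m-2d+\nu+3)$. In both cases, \eqref{eq:split} and \eqref{eq:p2} yield
\begin{equation}\label{eq:p4}
\frac{\R(J')}{\R^*(m)}=\Omega\Big(\frac{d}{\sqrt d+(m-2d+\nu+3)_+}\Big).
\end{equation}

For $q<2$, use \eqref{eq:p3} if $\nu+3\ge2d-m$, and \eqref{eq:p4} otherwise. Either gives $\Omega(\sqrt d)$. For $q=2$, use \eqref{eq:p3} if $\nu+1\ge d^{2/3}$, and \eqref{eq:p4} otherwise. Either gives $\Omega(d^{1/3})$.
\end{proof}

\end{document}
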